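# Fock-space localization and Poisson many-body level statistics at stretched-exponentially weak interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interacting fermions at finite filling of the $N$ orbitals of a Gaussian unitary random matrix. We prove that sufficiently weak interactions do not produce many-body chaos, even when they exceed the many-body level spacing by an exponentially large factor. With probability tending to one, almost all eigenstates of a sector of fixed particle number are close to single Slater determinants, and the level spacings of that sector are Poissonian. For a $k$-body Sachdev-Ye-Kitaev interaction with $2\le k\le\lceil\ln N\rceil$, this holds for couplings up to $\exp[-N^{2/(k+6)}(\ln N)^{31}]$. The exponent is $1/4$ for the usual two-body model. For an arbitrary two-body interaction independent of the random matrix, it holds up to the quasi-polynomial strength $\exp[-(\ln N)^{31}]$, provided a much weaker random $\lceil\ln N\rceil$-body density interaction is added. The conjectured power-law threshold is not reached.

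---

Free fermions in a chaotic medium form an integrable many-body system. Liao, Vikram and Galitski [1] and Winer, Jian and Swingle [2] found an exponential ramp in its spectral form factor, and exact formulas are known for circular ensembles [3]. The many-body spacings of generic free fermions are numerically Poissonian [4]. Strong interactions are expected to produce Wigner-Dyson statistics instead. Reference [1] singles out the passage between these two regimes as an open problem.

The physical picture goes back to Åberg [5], Jacquod and Shepelyansky [6], and Altshuler, Gefen, Kamenev and Levitov [7]. Eigenstates should stay localized in Fock space, and the statistics should stay Poissonian, up to couplings far above the many-body level spacing. Analytical estimates and numerics place the threshold at an inverse power of $N$ [8–10].

The closest rigorous results concern other settings. Localization is known for a fixed number of particles on a lattice [11], and for spin chains under an assumption of limited level attraction [12, 13]. There are also results for specially structured models [14, 15]. For the pure Sachdev-Ye-Kitaev (SYK) model, delocalization bounds have recently been proved [16, 17]. A quantum dot has no spatial locality, and polynomially many random parameters control its exponentially many levels. We know of no earlier proof of localization or of Poisson statistics for it with interactions above the level spacing. In this work we prove both.

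*Model*— We place $M$ fermions in $N$ orbitals, with $\rho_0\le M/N\le1-\rho_0$ for a fixed $\rho_0>0$. The Hamiltonian is

$$\hat H=\sum_{i,j}h_{ij}\hat f_i^\dagger\hat f_j+\hat V=\sum_i\varepsilon_i\hat n_i+\hat V. \tag{1}$$

The matrix $h$ is drawn from the Gaussian unitary ensemble (GUE), with density proportional to $\exp(-\frac N2\mathrm{Tr}\,h^2)$. Its eigenvalues are $\varepsilon_i$, and $\hat n_i$ are the occupations of its eigenorbitals. *Fock states* are the joint eigenstates of the $\hat n_i$.

The Hilbert space has dimension $L=\binom NM$. Fixing $M$ is essential, because superposing many sectors can imitate Poisson statistics.

The main example of an interaction is the $k$-body complex SYK term

$$\hat V=\lambda\sum_{|A|=|B|=k}J_{AB}\,\hat f_A^\dagger\hat f_B,\qquad \hat f_B=\prod_{i\in B}\hat f_i . \tag{2}$$

Here $J$ is a GUE matrix with entries of unit variance, independent of $h$. We write $\ell=\ln N$ and $\hat n_A=\prod_{i\in A}\hat n_i$. Angular brackets denote averages, and "w.h.p." means with probability tending to one as $N\to\infty$.

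*Results*— Let $E_1\le\dots\le E_L$ be the levels of $\hat H$, and let $s_a=E_{a+1}-E_a$. We consider two properties of a single sample.

**(L) Localization with accuracy $\delta$.** W.h.p., all but a fraction $\delta$ of the Fock states lie within norm distance $\delta$ of a unit eigenvector of $\hat H$.

**(P) Poisson statistics.** For every fixed $p\ge2$ and every continuous function $f$ on the simplex,

$$\frac1L\sum_{a=1}^{L-p}f\!\left(\frac{(s_a,\dots,s_{a+p-1})}{s_a+\dots+s_{a+p-1}}\right)\longrightarrow \bar f\equiv\left\langle f\!\left(\frac{(\tau_1,\dots,\tau_p)}{\tau_1+\dots+\tau_p}\right)\right\rangle \tag{3}$$

in probability, where the $\tau_i$ are independent unit exponential variables.

Property (P) requires no unfolding. In particular, it gives the Poisson value $2\ln2-1$ for the mean ratio of the smaller to the larger of two adjacent gaps.

**Theorem 1.** *Properties (L), with $\delta=\exp(-\ell^{30}/2)$, and (P) hold in each of the following cases.*

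1. *$\hat V$ is given by Eq. (2), with $2\le k\le\lceil\ell\rceil$ and $0\le\lambda\le\exp(-N^{2/(k+6)}\ell^{31})$.*
2. *$\hat V$ is any two-body interaction independent of $h$, with $\|\hat V\|\le\exp(-N^{2/7}\ell^{30})$.*
3. *$\hat V=\hat V_0+e^{-\ell^{45}}\sum_{|A|=\lceil\ell\rceil}U_A\hat n_A$. Here $\hat V_0$ is any two-body interaction with $\|\hat V_0\|\le e^{-\ell^{31}}$, the $U_A$ are standard Gaussians, and $h$, $\hat V_0$ and the $U_A$ are all independent.*

The three cases follow from one statement about $\hat H=\sum_i\varepsilon_i\hat n_i+\hat V$.

**Theorem 2.** *Let $1\le k\le\lceil\ell\rceil$ and $N^{2/(k+6)}\ell^{30}\le\gamma\le N^{1/3}$. Assume the following.*

- *(A1) The vector $\varepsilon$ has a $C^1$ density $P$ with $\int|\nabla P|\le N^4$, and $\max_i|\varepsilon_i|\le N$ w.h.p.*
- *(A2) The matrix of $\hat V$ in the Fock basis is Hermitian and independent of $\varepsilon$. It connects only states differing in at most $3\ell$ occupations, and $\|\hat V\|\le e^{-\gamma}$ w.h.p.*
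- *(A3) If $k\ge2$, then $\hat V=\hat V_0+\eta\sum_{|A|=k}U_A\hat n_A$ with $\eta\ge\exp(-\gamma^{3/2})$. The $U_A$ are standard Gaussians, independent of each other and of $(\varepsilon,\hat V_0)$.*

*Then (L) holds with $\delta=e^{-\gamma/2}$, and (P) holds.*

*Details of calculation*— We outline the argument here. Complete proofs are in the Supplemental Material.

At short distances in Fock space, the free energies are well separated and eigenfunctions decay. At longer distances, resonances are unavoidable, and they are strongly correlated. A path in Fock space can wander for a long time while changing the same few occupations, so it may meet many resonances without sampling new randomness. The independence of distant boxes, which underlies the usual multiscale analysis [18], is therefore absent.

We follow large values of an eigenfunction by alternating two moves. A *step* gains a small factor from the short-distance decay. A *jump* leaves the whole region spanned by the orbitals used so far, at the price of a resolvent norm, and ends with a block of new orbitals flipped. We arrange these moves in nested runs. Each run is stopped before it has disturbed all of the block flipped just before it.

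The undisturbed part of the block acts as a label. Products of $k$ such labels are $k$-body density operators, and they distinguish runs across $k$ scales. Varying the couplings $U_A$ therefore shifts the levels of different runs in many independent directions. Bézout's theorem converts this into a bound on the probability of many simultaneous resonances.

Up to logarithms, the smallest scale is $\gamma$ and successive scales differ by $\gamma^{1/2}$. Two further scales need only a union bound. We thus obtain decay at rate $\gamma$ out to distance $\gamma^{1+(k+2)/2}$. This resolves the level spacing when $\gamma^{(k+6)/2}\gtrsim N$, which explains the exponent in Theorem 2.

Finally, the energy of a localized state differs from its free value by a function of $\varepsilon$ with a very small Lipschitz constant. This correction can reorder the levels completely. It nevertheless leaves the joint density of finitely many linearly independent levels almost unchanged, and (P) follows by a moment calculation.

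*Discussion*— The transition to many-body chaos does not occur at the scale of the many-body level spacing. In the range of Theorem 1 the system also fails to thermalize: by (L), almost every Fock state has return amplitude of modulus at least $1-2\delta$ at all times.

The shifts of single-particle energies by other occupied orbitals are the source of spectral diffusion, which is argued to promote delocalization [8]. In our proof these shifts have a second effect: they prevent a resonance from persisting along a path.

The results are asymptotic, and the powers of $\ln N$ have not been optimized. They allow a small exceptional fraction of states, and they say nothing about the chaotic side of the transition. Localization at $\lambda=N^{-C}$ remains open.

---

# Supplemental Material

Section I fixes the parameters and deduces Theorem 1 from Theorem 2. Section II bounds the probability of simultaneous resonances. Section III proves decay of eigenfunctions, Sec. IV proves (L), and Sec. V proves (P). All inequalities are meant for large $N$, and $C$ denotes constants independent of $N$.

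## I. Preliminaries

### A. Deduction of Theorem 1

Order the GUE eigenvalues at random. Their density is $P=\Psi^2$, where $\Psi$ is the normalized Slater determinant of the first $N$ oscillator functions [19]. The $i$-th such function satisfies $\int|\phi_i'|^2=N(2i+1)/4$, for $i=0,\dots,N-1$. Hence

$$\int|\nabla P|\le2\|\nabla\Psi\|_2=N^{3/2}.$$

Since $\langle\mathrm{Tr}\,h^2\rangle=N$, assumption (A1) holds. The eigenvectors of $h$ are independent of $\varepsilon$. An interaction independent of $h$ therefore has Fock-basis matrix elements independent of $\varepsilon$.

Case 2 is Theorem 2 with $k=1$. Case 3 follows with $k=\lceil\ell\rceil$ and $\gamma=e^2\ell^{30}$, because $\sum_A|U_A|\le N^{k+1}$ w.h.p.

In case 1, the law of $J$ is invariant under a change of orbitals. Its diagonal entries in the eigenbasis of $h$ give (A3) with $\eta=\lambda$. W.h.p. $\|\hat V\|\le\lambda N^{2k+1}\equiv e^{-\gamma'}$, and $\gamma'\ge N^{2/(k+6)}\ell^{30}$. If $\gamma'\le N^{1/3}$, we take $\gamma=\gamma'$. Otherwise we apply Theorem 2 with $k=1$ and $\gamma=N^{1/3}$.

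### B. Gaussian parameters

Let $\xi\in\mathbb R^N$ be an independent standard Gaussian vector. By (A1), the laws of $\varepsilon$ and $\varepsilon+N^{-5}\xi$ differ by at most $N^{-1/2}$ in total variation. We may therefore assume

$$\varepsilon=\varepsilon^0+N^{-5}\xi,\qquad \max_i|\varepsilon_i^0|\le N, \tag{S1}$$

and condition on $\varepsilon^0$. All estimates will be uniform in $\varepsilon^0$.

Let $g\in\mathbb R^D$ collect $\xi$ and, if $k\ge2$, the $U_A$. Then $D\le e^{2\ell^2}$. Given the remaining randomness, $\hat H$ is an affine function of the standard Gaussian vector $g$.

We identify Fock states with $M$-element sets of orbitals, and put

$$d(x,y)=|x\triangle y|,\qquad \varepsilon(x)=\sum_{i\in x}\varepsilon_i .$$

The closed ball $B(x,r)$ has at most $N^r$ points for $r\ge2$. For a set $\Omega$ of states, $H_\Omega$ is the restriction of $\hat H$ to $\Omega$. The boundary $\partial\Omega$ consists of the states outside $\Omega$ within distance $3\ell$ of it.

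Almost surely every $H_\Omega$ has simple spectrum. Indeed, its discriminant is a polynomial in $g$ that is nonzero for large generic $\xi$.

### C. Scales

Define

$$K=\gamma^{1/2}\ell^{-6},\qquad c_j=\frac{\gamma}{50\ell^4}K^j,\qquad r_j=\ell^3c_j . \tag{S2}$$

Then $K\ge N^{1/(k+6)}\ell^9$. Let $j_*$ be the smallest index with $\gamma r_{j_*}\ge N\ell^3$. Since $\gamma r_{k+2}=K^{k+6}\ell^{23}/50$ and $\gamma r_0<N$, we have

$$1\le j_*\le k+2,\qquad r_{j_*}\le KN\ell^3/\gamma=o(N),\qquad K^{j_*}\le N,\qquad j_*\le\ell . \tag{S3}$$

Let $\mathcal O$ be the event that $\|\hat V\|\le e^{-\gamma}$ and

$$|\varepsilon(x)-\varepsilon(y)|\ge e^{-\gamma/5}\quad\text{whenever}\quad 0<d(x,y)\le r_0 . \tag{S4}$$

There are at most $(2N)^{r_0}$ such energy differences. Each violates (S4) with probability at most $N^5e^{-\gamma/5}=N^{5-10r_0}$. Thus $\mathcal O$ holds w.h.p.

## II. Simultaneous resonances

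The next lemma is a Wegner estimate [20] for several regions at once. The use of algebraic degree to control resonant sets is familiar from quasi-periodic localization [21]. We write $\sigma_t$ for the $t$-th largest singular value.

**Lemma 1.** *Let $\Omega_0,\dots,\Omega_s$ be fixed sets of states with $|\Omega_\nu|\le v$ for $\nu\ge1$, and let $1\le t\le s$. Consider the event that there are eigenvalues $e_\nu$ of $H_{\Omega_\nu}$ such that*

- *$|e_\nu-e_0|\le\Delta$ for all $\nu$, and*
- *the $s\times D$ matrix $\mathsf J$ with rows $\nabla_g(e_\nu-e_0)$ satisfies $\sigma_t(\mathsf J)\ge\sigma$.*

*Its probability is at most $|\Omega_0|\,(s^2D^2v\Delta/\sigma)^t$.*

*Proof.* There are at most $(sD)^t$ minors of $\mathsf J$ of size $t$, and their squares sum to at least $\sigma^{2t}$. One of them therefore has modulus at least $(\sigma/sD)^t$. Fix its rows and columns, and condition on the other coordinates of $g$.

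For $y\in[-\Delta,\Delta]^t$, consider the equations

$$\det(H_{\Omega_0}-e)=0,\qquad \det(H_{\Omega_\nu}-e-y_\nu)=0,$$

where $\nu$ runs over the chosen rows. The unknowns are $e$ and the $t$ free coordinates. The degrees are at most $|\Omega_0|$ and $v$, respectively.

Where the spectra are simple, this system is locally equivalent to $e=e_0$ and $e_\nu-e_0=y_\nu$. A solution at which the minor is nonzero is therefore nonsingular. By Bézout's theorem there are at most $|\Omega_0|v^t$ such solutions, counting all choices of eigenvalues together.

The area formula now bounds the Lebesgue measure of the event, in the free coordinates, by $|\Omega_0|v^t(2\Delta)^t(sD/\sigma)^t$. The Gaussian density is at most $2^{-t}$. Summing over the minors proves the lemma. ∎

Fix a Fock state $n$ until the end of Sec. IV. Call an eigenvalue of $H_{\Omega_0}$ *anchored* if it has a unit eigenvector within $e^{-\gamma/2}$ of $|n\rangle$.

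Shifting $\xi$ along the vector $(1-2n_i)_i$ adds a multiple of $d(\cdot,n)$ to $\hat H$, up to a constant. If $e_0$ is anchored and $n\notin\Omega_\nu$, the Hellmann-Feynman formula shows that the derivative of $e_\nu-e_0$ along this vector is at least $N^{-5}(2-Ne^{-\gamma})$. Hence

$$|\nabla_g(e_\nu-e_0)|\ge N^{-6}. \tag{S5}$$

For $n\notin\Omega_1$, Lemma 1 then gives

$$\mathbb P\big(\text{an anchored eigenvalue of }H_{\Omega_0}\text{ is within }\Delta\text{ of }\mathrm{spec}\,H_{\Omega_1}\big)\le e^{5\ell^2}|\Omega_0||\Omega_1|\Delta . \tag{S6}$$

## III. Decay of eigenfunctions

### A. Jumps and steps

For an energy $E$, define

$$w(\Omega)=\max\{0,-\ln\mathrm{dist}(E,\mathrm{spec}\,H_\Omega)\}.$$

In this subsection we work on the event $\mathcal O$ and assume that the values of $w$ involved are finite.

If $(\hat H-E)\psi$ vanishes on $\Omega$, inverting $H_\Omega-E$ gives the *jump inequality*

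$$|\psi(x)|\le e^{w(\Omega)}|\partial\Omega|^{1/2}\max_{\partial\Omega}|\psi|,\qquad x\in\Omega . \tag{S7}$$

If $(\hat H-E)\psi$ vanishes at $y$ and $|\varepsilon(y)-E|\ge\frac12e^{-\gamma/5}$, the equation at $y$ gives

$$|\psi(y)|\le 2e^{-4\gamma/5}N^{3\ell}\max_{B(y,3\ell)}|\psi|\le e^{-\gamma/2}\max_{B(y,3\ell)}|\psi| . \tag{S8}$$

If $(\hat H-E)\psi$ vanishes on $B(x,c_0)$, these bounds imply the *step inequality*

$$|\psi(x)|\le\exp\!\Big[w\big(B(x,c_0/2)\big)-\frac{\gamma c_0}{30\ell}\Big]\max_{B(x,c_0)}|\psi| . \tag{S9}$$

To see this, note that by (S4) at most one point $z\in B(x,c_0)$ violates the energy condition of (S8).

If there is no such point within distance $c_0/4$ of $x$, we iterate (S8) from $x$, $\lfloor c_0/12\ell\rfloor$ times. Otherwise we first apply (S7) to $B(x,c_0/2)$. Its boundary is farther than $c_0/4$ from $z$, so the same iteration can start there. The volume factor is at most $e^{\ell c_0}$ and is absorbed in (S9).

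### B. Runs

A run is a sequence of visited states, defined without reference to $\hat H$. Its *touched set* $U$ consists of the orbitals at which some visited state differs from the starting state.

A *level-0 run* from $x$ is a single step to any point of $B(x,c_0)$.

A *level-$j$ run* from $x$, for $1\le j<j_*$, consists of rounds. With $U$ the current touched set, a round has two parts.

1. Jump to any point $y$ of the boundary of
$$\Omega=\{z:\ |(z\triangle x)\setminus U|<c_{j-1}\}. \tag{S10}$$
The current state lies in $\Omega$. The new *block* $(y\triangle x)\setminus U$ has size between $c_{j-1}$ and $2c_{j-1}$.
2. Perform a level-$(j-1)$ run from $y$. This child run *carries* the new block.

The level-$j$ run stops after the first round at whose end

$$|U|\ge\ell^2c_j,\qquad\text{or}\qquad\text{it carries a block }S\text{ and }|S\setminus U|\le2c_j/\ell^2 . \tag{S11}$$

The outermost run carries no block. The *domains* of a run are the sets (S10) of its own rounds. For a level-1 run we also include the balls $B(y,c_0/2)$ around the starting points of its steps.

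We record the consequences of these rules. By induction on $j$, a round adds between $c_{j-1}$ and $3\ell^2c_{j-1}\le c_j/\ell^2$ orbitals to $U$. At the end of a level-$j$ run, therefore,

$$(1-2\ell^{-2})c_j\le|U|\le2\ell^2c_j,\qquad |S\setminus U|\ge c_j/\ell^2, \tag{S12}$$

where the last bound applies if the run carries a block $S$.

The run has at most $2K\ell^2$ rounds and $4K\ell^2$ domains. These domains and their boundaries lie in $B(x,3\ell^2c_j)$. The total number $m$ of steps in the run is at most $(2K\ell^2)^j\le N^2$.

The stopping rule ensures that jumps account for little of the growth of $U$. A child of level at least one, with block $S'$ and touched set $U'$, adds at most $|S'\cup U'|$ orbitals to $U$. Either alternative in (S11) gives

$$|S'\cup U'|\le(1+3\ell^{-2})|U'| .$$

A round of a level-1 run adds at most $3c_0$ orbitals. Since $j\le\ell$, it follows that

$$|U|\le4mc_0 . \tag{S13}$$

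By (S12) and (S13), every level-$i$ run contains at least $K^i/5$ steps. The number $m_i$ of level-$i$ runs inside a run with $m$ steps thus satisfies

$$m_ic_i\le5mc_0 . \tag{S14}$$

### C. Different runs respond independently

**Lemma 2.** *Inside a level-$j$ run, choose $s$ distinct runs $\nu$ of the same level $i$, where $1\le i\le j<j_*$. Choose one domain $\Omega_\nu$ of each, with $n\notin\Omega_\nu$. Let $e_\nu$ be any eigenvalues of $H_{\Omega_\nu}$, and let $e_0$ be anchored. Then there is an integer $t\ge s/(4\ell)$, depending only on $s$ and $N$, such that*

$$\sigma_t(\mathsf J)\ge\exp(-2\gamma^{3/2}).$$

*Proof.* For $s\le2\ell$, take $t=1$ and use (S5). Assume from now on that $s>2\ell$, so that $i<j$. Order the runs chronologically.

*Labels.* Let $\mu$ be a run of level $a\in[i,j-1]$, with starting state $x_\mu$, block $S_\mu$ and final touched set $U_\mu$. Let $\phi_\mu(y)\in[0,1]$ be the fraction of orbitals of $S_\mu\setminus U_\mu$ on which $y$ agrees with $x_\mu$. This is an affine function of the occupations.

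Suppose $\nu$ is contained in $\mu$ and $y\in\Omega_\nu$. Outside $U_\mu$, the state $y$ differs from $x_\mu$ in fewer than $c_{i-1}$ orbitals. By (S12),

$$\phi_\mu(y)\ge1-\beta_a,\qquad \beta_a=\ell^2c_{i-1}/c_a=\ell^2K^{i-1-a}. \tag{S15}$$

Now consider the later children $\mu'$ of the parent of $\mu$. Their blocks are disjoint from each other and from $U_\mu$. On $S_{\mu'}$, the state $x_\mu$ agrees with the starting state of the parent, while $x_{\mu'}$ disagrees with it. Consequently, for the same $y$,

$$\sum_{\mu'}\phi_{\mu'}(y)\le\beta_a . \tag{S16}$$

Let $Q_\nu$ be the product of the $\phi_\mu$ over the runs $\mu$ of levels $i,\dots,j-1$ that contain $\nu$. By (S3), its degree is at most $j-i\le k$.

*An almost triangular matrix.* Let $\mathsf A_{\nu\nu'}\in[0,1]$ be the expectation of $Q_{\nu'}$ in the eigenvector belonging to $e_\nu$. By (S15), $\mathsf A_{\nu\nu}\ge1/2$.

For $\nu'>\nu$, let $a$ be the highest level at which their ancestors differ. A level-$a$ run contains at most $(2K\ell^2)^{a-i}$ runs of level $i$. Thus (S16) gives

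$$\sum_{\nu'>\nu}\mathsf A_{\nu\nu'}^2\le\sum_{a\ge i}(2K\ell^2)^{a-i}\beta_a^2\le\frac{2\ell^4}{K^2}. \tag{S17}$$

Write $\mathsf A=\mathsf T+\mathsf R$, where $\mathsf R$ is the strictly upper triangular part. With $u=\lceil s/\ell\rceil$,

$$2^{-s}\le\det\mathsf T\le s^{u-1}\sigma_u(\mathsf T)^{s-u+1}.$$

Since $s\le N^2$, we have $s^{u-1}\le e^{2s}$, and so $\sigma_u(\mathsf T)\ge e^{-6}$.

Put $u'=\lceil u/2\rceil\ge2$. By (S17), $\sigma_{u'}(\mathsf R)^2\le4\ell^5/K^2\to0$. Weyl's inequality

$$\sigma_{2u'-1}(\mathsf T)\le\sigma_{u'}(\mathsf A)+\sigma_{u'}(\mathsf R)$$

gives $\sigma_{u'}(\mathsf A)\ge e^{-7}$.

Subtract from every row of $\mathsf A$ the expectations in the eigenvector of $e_0$, and call the result $\mathsf A'$. This change has rank at most one. Hence $\sigma_t(\mathsf A')\ge e^{-7}$ for $t=u'-1\ge s/(4\ell)$.

*Passing to the couplings.* On the $M$-particle sector, for $|B|\le k$,

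$$\hat n_B=\binom{M-|B|}{k-|B|}^{-1}\sum_{A\supset B,\ |A|=k}\hat n_A .$$

So $Q_\nu$ is a combination of the $\hat n_A$, $|A|=k$, whose coefficient vector has norm at most $(2N)^k$. The matrix $\mathsf P$ with these vectors as columns has norm at most $e^{2\ell^2}$.

For $k\ge2$, the Hellmann-Feynman formula in the variables $U_A$ gives $\mathsf J\mathsf P=\eta\mathsf A'$. For $k=1$ the same holds in the variables $\xi_i$, with $N^{-5}$ in place of $\eta$. In both cases $\sigma_t(\mathsf J)\ge\exp(-\gamma^{3/2}-7-2\ell^2)$. ∎

### D. The decay estimate

**Lemma 3.** *Let $0\le j<j_*$ and $r=r_{j+1}$. On $\mathcal O$, outside an event of probability at most $e^{-2\gamma}$, the following holds. Every unit eigenvector $\psi$ of $H_{B(n,r)}$ with an anchored eigenvalue $E$ satisfies*

$$|\psi(x)|\le\exp\Big(-\frac{\gamma r}{700\ell}\Big)\qquad\text{whenever}\quad |d(x,n)-r/2|\le3\ell . \tag{S18}$$

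*Proof.* Consider level-$j$ runs starting in the annulus $r/4\le d(x,n)\le3r/4$. As $r=K\ell^3c_j$, all the sets they use lie in $B(n,r)\setminus\{n\}$.

*Resonances along runs.* Let $j\ge1$. We claim that, outside the stated event, every such run with $m$ steps satisfies

$$\sum_{\nu\text{ of level }i}w(\Omega_\nu)\le X\equiv K\ell^7mc_0 . \tag{S19}$$

This is to hold for every $1\le i\le j$ and every choice of one domain $\Omega_\nu$ from each level-$i$ run.

Fix the starting point, $m$ and $i$. We first count the possible families $(\Omega_\nu)$. Such a family is determined by the following data.

- The number of children of each run of level at least one. There are at most $N$ choices for each.
- The starting point of each run of level $1\le a<j$, given that of its parent. There are at most $\exp(2\ell^3Kc_a)$ choices for each.
- The chosen domain of each level-$i$ run, given its starting point. There are at most $2\exp(2\ell^3c_i)$ choices for each.

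By (S14) and $j\le\ell$, the number of families together with their subfamilies is at most

$$\exp(CK\ell^4mc_0). \tag{S20}$$

Suppose (S19) fails, and sort the values $w(\Omega_\nu)$ in decreasing order. Since $\sum_{s\le N^2}1/s\le3\ell$, for some $s$ there are $s$ domains with $w(\Omega_\nu)>X/(3\ell s)$.

For a fixed subfamily, apply Lemmas 1 and 2 with

$$\Omega_0=B(n,r),\qquad \Delta=e^{-X/(3\ell s)},\qquad v=e^{3\ell^3c_i}.$$

Since $s/(4\ell)\le t\le m_i$, the probability is at most

$$N^r\exp\Big[-\frac{X}{12\ell^2}+m_i\big(3\ell^3c_i+C\ell^2+2\gamma^{3/2}\big)\Big].$$

By (S2) and (S14), $m_i\gamma^{3/2}\le250\,\ell^{10}mc_0$. As $K\ge\ell^9$, the positive term in the exponent is at most $K\ell^4mc_0$. The negative term has magnitude $K\ell^5mc_0/12$.

After multiplication by (S20), the bound is at most $N^r\exp(-K\ell^5mc_0/20)$. We sum it over $i$, over $m\ge c_j/c_0$, and over at most $N^r$ starting points. The restriction on $m$ follows from (S13), because the outermost run ends with $|U|\ge\ell^2c_j$. Since $N^{2r}=\exp(2K\ell^4c_j)$, the total is at most

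$$\exp(-K\ell^5c_j/30)\le e^{-2\gamma}.$$

This proves the claim.

For $j=0$ we have $m=1$. Equation (S6) and a union bound give $w(B(x,c_0/2))\le K\ell^7c_0$ throughout the annulus, with the same bound on the failure probability.

*Following the eigenfunction.* Construct a level-$j$ run from $x$ by always moving to a maximizer in (S7) or (S9). Let $x'$ be its endpoint.

Its steps gain $\gamma mc_0/(30\ell)$ in the exponent. For $j\ge1$, the resolvent and volume factors cost at most

$$\sum_{i=1}^j4K\ell^2\big(X+3\ell^3m_ic_i\big)\le8K^2\ell^{10}mc_0=\frac{8\gamma mc_0}{\ell^2}.$$

The last bound also holds for $j=0$. Using (S13), we obtain

$$|\psi(x)|\le e^{-\gamma mc_0/(40\ell)}|\psi(x')|,\qquad d(x,x')\le4mc_0 .$$

Start from a point in (S18), and repeat until the endpoint leaves the annulus. If it never does, then $\psi(x)=0$. Otherwise the total displacement is at least $r/4-3\ell$, and $|\psi|\le1$ gives (S18). ∎

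## IV. Construction of the eigenstates

We use one elementary fact. Let $n\in\Omega$, let $\varphi$ be supported in $\Omega$, and suppose $H_{\Omega\setminus\{n\}}$ has no spectrum within $\Delta$ of $E$. By interlacing, $H_\Omega$ has at most one eigenvalue in that interval. The corresponding spectral projection $\psi$ of $\varphi$ satisfies

$$\|\psi-\varphi\|\le\|(\hat H-E)\varphi\|/\Delta , \tag{S21}$$

and $\psi$ is an eigenvector of $H_\Omega$ if it is nonzero.

On $\mathcal O$ we now construct eigenvectors $\psi_j$ of $H_{B(n,r_j)}$, of norm at most one, with eigenvalues $E^{(j)}$.

For $j=0$, take $\varphi=|n\rangle$, $E=\varepsilon(n)$ and $\Delta=\frac12e^{-\gamma/5}$. Equation (S4) gives

$$\|\psi_0-|n\rangle\|\le2e^{-4\gamma/5},\qquad |E^{(0)}-\varepsilon(n)|\le e^{-\gamma}.$$

Inequality (S8) applies at every point of the ball other than $n$. Iterating it proves (S18) with $r=r_0$.

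Suppose $E^{(j)}$ is anchored and $\psi_j$ satisfies (S18) with $r=r_j$. Let $\chi$ be the indicator of $B(n,r_j/2)$, and put $\varphi_j=\chi\psi_j$. This truncation does not increase the distance to $|n\rangle$, and

$$\|(\hat H-E^{(j)})\varphi_j\|=\|[\hat V,\chi]\psi_j\|\le e^{-\gamma r_j/\ell^2}.$$

If $j<j_*$, take $\Omega=B(n,r_{j+1})$ and $\Delta=N^{-3r_{j+1}}$. If $j=j_*$, take $\Omega$ to be the whole sector and $\Delta=8^{-N}$. By (S6), the gap needed for (S21) is present outside an event of probability at most $e^{-2\gamma}$. We obtain an eigenvector $\psi_{j+1}$ of $H_\Omega$ with

$$\|\psi_{j+1}-\varphi_j\|\le e^{-\gamma}.$$

Here we used $\gamma/\ell^2\gg K\ell$ in the first case and $\gamma r_{j_*}\ge N\ell^3$ in the second.

The accumulated distance from $|n\rangle$ is at most $2e^{-4\gamma/5}+(j_*+1)e^{-\gamma}\le\frac12e^{-\gamma/2}$. The new eigenvalue is therefore anchored. For $j<j_*$, Lemma 3 supplies (S18) and continues the induction.

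The last vector is an eigenvector of $\hat H$ itself. For each $n$, the probability that $\mathcal O$ holds and the construction fails is at most $(2j_*+1)e^{-2\gamma}\le e^{-\gamma}$. Markov's inequality now proves (L). ∎

## V. Level statistics

We use factorial moments, as in the work of Borgs, Chayes, Mertens and Nair on signed sums of independent variables [22].

### A. Reduction to almost linear levels

Condition on $\hat V$, with $\|\hat V\|\le e^{-\gamma}$, and put $\delta=e^{-\gamma/2}$. Let $\mathcal G_n$ be the set of $\xi$ for which $\hat H$ has a unit eigenvector $\psi$ within $\delta$ of $|n\rangle$. Write its eigenvalue as $\varepsilon(n)+F_n(\xi)$. The eigenvalue equation at $n$ gives $|F_n|\le2e^{-\gamma}$.

For two points of $\mathcal G_n$, with eigenpairs $(E,\psi)$ and $(E',\psi')$,

$$(E'-E)\langle\psi'|\psi\rangle=\sum_i(\varepsilon_i'-\varepsilon_i)\langle\psi'|\hat n_i|\psi\rangle .$$

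It follows that $|F_n(\xi')-F_n(\xi)|\le C\delta\|\varepsilon'-\varepsilon\|_1$. Extend $F_n$ to all $\xi$ with the same bound and the same Lipschitz constant.

By (L), w.h.p. the list $\{\varepsilon(n)+F_n\}$ and the spectrum of $\hat H$ differ in $o(L)$ entries. This affects only $o(L)$ terms of Eq. (3), so it suffices to treat this list.

Let $\rho=M/N$, and let $u_n$ be the unit vector proportional to $(n_i-\rho)_i$. After a common shift and rescaling, the list becomes

$$X_n=a_n+u_n\cdot\xi+\tilde F_n(\xi),\qquad a_n=N^5u_n\cdot\varepsilon^0,\qquad|a_n|\le N^{13/2}. \tag{S22}$$

The supremum and the Lipschitz constant of $\tilde F_n$ are at most some $\delta'$ that decays faster than every power of $N$.

Let $G$ be the standard normal density. Define

$$\varrho(E)=\sum_nG(E-a_n),\qquad \mathcal E=\{E:\ |E|\ge1/N,\ \varrho(E)\ge LN^{-8}\}.$$

The set $\mathcal E$ has mass $1-o(1)$ under the probability density $\varrho/L$. For $E\in\mathcal E$, let $\Xi_E$ be the point process $\{\varrho(E)(X_n-E)\}_n$.

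### B. Joint densities

**Lemma 4.** *Uniformly over $E,E'\in\mathcal E$ with $|E\pm E'|\ge1/N$, the processes $\Xi_E$ and $\Xi_{E'}$ converge to independent Poisson processes of unit intensity. All moments of their counts in bounded intervals converge. The same holds for $\Xi_E$ alone, uniformly over $E\in\mathcal E$.*

*Proof.* Fix bounded intervals $I_1,\dots,I_q$ and centers $E_b\in\{E,E'\}$. By the method of factorial moments, it suffices to prove

$$\sum_{n_1,\dots,n_q\ \mathrm{distinct}}\mathbb P\Big(X_{n_b}\in E_b+\frac{I_b}{\varrho(E_b)}\ \text{for all }b\Big)\longrightarrow\prod_b|I_b| . \tag{S23}$$

Suppose first that the $u_{n_b}$ are linearly independent, with Gram matrix $\Gamma$. Its entries are integer multiples of $1/[M(N-M)]$, so its smallest eigenvalue is at least $N^{-C}$.

Condition on the part of $\xi$ orthogonal to these vectors. The map from $(u_{n_b}\cdot\xi)_b$ to $(X_{n_b}-a_{n_b})_b$ is the identity plus a map of size $O(\delta')$ and Lipschitz constant $N^C\delta'$. It is thus a bijection with Jacobian $1+o(1)$. Uniformly in the conditioning, the density of $(X_{n_b}-a_{n_b})_b$ at $y$ is

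$$(1+o(1))\,G_\Gamma\big(y+O(\delta')\big)\le N^C, \tag{S24}$$

where $G_\Gamma$ is the centered normal density with covariance $\Gamma$.

Call a tuple *typical* if the entries of $\Gamma-\mathbb 1$ have modulus at most $N^{-1/3}$, and every occupation pattern in $\{0,1\}^q$ occurs at some orbital. Hoeffding's inequality for sampling without replacement shows that the atypical fraction is at most $e^{-N^{1/4}}$.

*Typical tuples.* Separating the cases $|y|\le N^{1/8}$ and $|y|>N^{1/8}$ shows that the density (S24) equals

$$(1+o(1))\prod_bG(y_b)+O(e^{-N^{1/5}}).$$

The intervals in (S23) have lengths $O(N^8/L)$. By the definition of $\varrho$, these tuples contribute $\prod_b|I_b|+o(1)$.

*Atypical independent tuples.* By (S24), they contribute at most $N^Ce^{-N^{1/4}}$.

*Dependent tuples.* Choose a maximal independent subtuple, of size $q'$. Its span contains at most $2^{q'}$ of the vectors $u_n$, because $q'$ coordinates determine a vector of the span. The cases with an atypical subtuple are therefore negligible, as above.

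If the subtuple is typical, any further $u_n$ in its span defines a nonconstant affine map $\{0,1\}^{q'}\to\{0,1\}$. Such a map is a coordinate or its complement. Since the states are distinct, $n$ must be the complement of some $n_b$. Then $u_n=-u_{n_b}$ and $X_n+X_{n_b}=O(\delta')$. This is impossible in (S23), because any two centers have a sum of modulus at least $1/N$. ∎

### C. Gaps of a single sample

For $E\in\mathcal E$, let $Y(E)$ be the sum, over the points of $\Xi_E$ in $[0,1]$, of $f$ evaluated at the $p$ following gaps divided by their sum. Undefined terms are set to zero.

This functional is almost surely continuous at a Poisson configuration, where its mean is $\bar f$. It is bounded by $\|f\|_\infty$ times the number of points in $[0,1]$. Lemma 4 therefore gives

$$\langle Y(E)\rangle\to\bar f,\qquad \langle Y(E)Y(E')\rangle\to\bar f^{\,2},$$

with uniformly bounded second moments. The excluded pairs $|E\pm E'|<1/N$ have mass $O(1/N)$, since $\varrho/L\le1$. Consequently,

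$$\frac1L\int_{\mathcal E}Y(E)\varrho(E)\,dE\longrightarrow\bar f\qquad\text{in mean square}. \tag{S25}$$

The left side equals $L^{-1}\sum_n\omega_nf_n$. Here $f_n$ is the value of $f$ on the gaps following $X_n$, and

$$\omega_n=\int_{\mathcal E}\mathbb 1\{0\le\varrho(E)(X_n-E)\le1\}\,\varrho(E)\,dE .$$

Since $|\varrho'|\le L$, and $\varrho\ge LN^{-8}$ on $\mathcal E$, the function $\varrho$ is constant up to a factor $1+o(1)$ on the support of this integrand. Thus $0\le\omega_n\le1+o(1)$.

Equation (S25) with $f=1$ shows that the average of the $\omega_n$ tends to one. Hence $L^{-1}\sum_n|\omega_n-1|\to0$ in probability. We may therefore drop the weights, which proves Eq. (3) and completes the proof of Theorem 2. ∎
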